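# Irreversible Boltzmann Machines Are Smaller Universal Approximators

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many hidden neurons a synchronous Boltzmann machine needs in order to compute, in its stationary state, every map from $n$ bits to $r\le 2^{n/3}$ bits. With $L=r2^n$, the answer is of order $\sqrt{L/n}$ for reversible machines, however large their weights, and it is $(1+o(1))L^{1/3}$ when the weights may be asymmetric. A single asymmetric connection is enough to reach the order $L^{1/3}$. We find the whole transition between the two regimes, in terms of the product of the asymmetry and the mixing time. The same product determines how many examples are needed for learning.

**Keywords**—Boltzmann machines, Synchronous dynamics, Reversibility, Threshold networks, Sample complexity.

## 1. INTRODUCTION

A Boltzmann machine [1] answers a question by reaching a stationary state. Its binary neurons form an input set $I$, a hidden set $H$ and a response set $R$. An input $z$ is clamped on $I$, the other neurons are updated at random, and the answer is the stationary law $\psi(\cdot\,;z)$ of the neurons in $R$. In a synchronous machine [2], all updates take place at once.

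A *task* is a map $f:\{0,1\}^I\to\{0,1\}^R$. A machine *performs* it with error $\epsilon$ if $\psi(f(z);z)\ge1-\epsilon$ for every $z$. Younes [3], following Sussmann's work on sequential machines [4], proved the following property for synchronous machines with symmetric weights, whose dynamics is reversible.

PROPERTY [UNI]. *Given $I$ and $R$, one set $H$ suffices to perform every task, with an error as small as desired.*

Put $n=|I|$ and $r=|R|$, so that a task is a table of $L=r2^n$ bits. The construction of [3] uses about $2^{n+r}$ hidden neurons. Younes points out two limits of such a result. The set $H$ may be too large to be useful, and nothing is said about learning from a sample, a question which he leaves open.

We show how large $H$ has to be, and how many examples are needed. Both answers depend on reversibility. Define the *drive* of a machine as the total asymmetry of its weights multiplied by its mixing time, so that symmetric machines have drive $0$. Let $N(D)$ be the least number of hidden neurons with which every task can be performed, with a fixed error, by a machine of drive at most $D$. For $r\le2^{n/3}$, Theorems 1 and 2 state that

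$$N(D)\asymp\max\left\{L^{1/3},\ \sqrt{\frac{L}{n+\log(1+D)}}\right\},\qquad N(\infty)=(1+o(1))\,L^{1/3}.$$

No bound on the weights is assumed. Thus a reversible machine with $m$ neurons can deliver only about $\log m$ bits per weight, whereas an irreversible one can deliver $m$ bits per weight, at the cost of an exponential drive. Theorem 3 gives an explicit task on which reversibility squares the number of neurons. Theorem 4 shows that the sample size needed for learning grows with the drive, from order $m^2\log m$ to order $m^3$.

Earlier improvements of [3] mainly concern machines without connections inside $H$. They give $O(2^{n+r}\log(n+r)/(n+r))$ hidden neurons for distributions [5], and $O(L/n)$ for tasks [6]. For feed-forward threshold circuits with one output, Nechiporuk [7] and Lupanov [8] found the optimal size, $(2+o(1))\sqrt{2^n/n}$, and such circuits can be embedded in Boltzmann machines [9]. The upper bound on $N(0)$ is therefore essentially classical. What we add at $D=0$ is that feedback, noise and real weights cannot improve its order.

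For deterministic recurrent networks, counting gives cube-root lower bounds [10], while the constructions for automata in [11] have square-root size. When the initial state is prescribed, symmetric networks simulate convergent asymmetric ones with linear overhead [12]. Our results show that this is impossible for stationary laws. The benefit of breaking detailed balance has also been studied in physics [13,14], and [15] bounds the capacity of stochastic classifiers whose parameters have bounded range. We know of no earlier matching bounds in terms of irreversibility.

Our lower bounds start from the lattice-point count of inference functions in [16,17]. Using barycentric spanners [18], we extend it from ground states to all states of low energy, and then to driven dynamics. The upper bounds use bit extraction, in the spirit of [19].

## 2. SYNCHRONOUS BOLTZMANN MACHINES

### 2.1. Model

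Let $U=H\cup R$, $m=|U|$ and $\Omega=\{0,1\}^U$. A machine has real weights $w_{st}$ ($s\in U$, $t\in I\cup U$) and thresholds $h_s$ ($s\in U$). Put $h_s(z)=h_s+\sum_{t\in I}w_{st}z_t$. In the configuration $x$, the *field* at $s$ is $u_s=\sum_{t\in U}w_{st}x_t+h_s(z)$. At the next step the neurons fire independently, with probabilities $1/(1+e^{-u_s})$. The transition matrix is therefore

$$P(x,y)=\frac{e^{E_z(x,y)}}{\sum_{y'}e^{E_z(x,y')}},\qquad E_z(x,y)=\sum_{s,t\in U}w_{st}y_sx_t+\sum_{s\in U}h_s(z)(x_s+y_s).\tag{1}$$

Its stationary law is $\pi_z$, and $\psi(\cdot\,;z)$ is the marginal of $\pi_z$ on $R$. As in [3], we call the machine *reversible* if $w_{st}=w_{ts}$ on $U$. Unlike [3], we allow self-weights $w_{ss}$, but only the machines built for Theorem 2 use them.

We write $\|\cdot\|$ for total variation distance and $C,c$ for positive absolute constants. The *mixing time* $\tau$ is the least $t\ge1$ such that $\|P^t(x,\cdot)-\pi_z\|\le1/4$ for all $x$ and $z$. For $t\ge k\tau$, this distance is at most $2^{-k}$ [20, Section 4.5]. The *asymmetry* is

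$$a=\sum_{\{s,t\}\subset U}|w_{st}-w_{ts}|,$$

and the *drive* is $a\tau$. Adding isolated neurons changes neither $a$ nor $\tau$.

### 2.2. Stationary Laws as Gibbs Marginals

A *Gibbs representation of type $(d,B)$* of a class of machines consists of a finite set $X$, a map $X\to\Omega$, and maps $\phi_z:X\to\{0,\dots,B\}^d$, with the following property. For each machine there is $\theta\in\mathbb R^d$ such that every $\pi_z$ is the image of the law proportional to $\exp\langle\theta,\phi_z(\omega)\rangle$ on $X$.

For a reversible machine, $E_z$ is symmetric, and $\pi_z(x)\propto\sum_ye^{E_z(x,y)}$. This is a representation with

$$X=\Omega^2,\qquad d=\tfrac12m(m+1)+m(n+1),\qquad B=2.\tag{2}$$

For an arbitrary machine we use, as in [14], the Markov chain tree theorem [21]. It states that $\pi_z(x)$ is proportional to the sum, over spanning trees of $\Omega$ directed towards $x$, of the product of the transition probabilities along the edges. Multiply this sum by $\sum_yP(x,y)=1$. Each state now has one outgoing edge, so the denominators of (1) give a common factor, and

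$$\pi_z(x)\propto\sum_F\exp\sum_{y\in\Omega}E_z(y,F(y)).$$

Here $F$ runs over the maps $\Omega\to\Omega$ all of whose orbits reach $x$. Taking for $X$ the set of such pairs $(x,F)$, we get a representation with

$$|X|\le\exp(4^m),\qquad d=m(m+n+1),\qquad B=2^{m+1}.\tag{3}$$

## 3. COUNTING STATIONARY LAWS

We begin with a consequence of the sufficiency of $\phi$.

LEMMA 1. *A class with a Gibbs representation of type $(d,B)$ performs at most $(18(n+1)2^nB+1)^d$ tasks with error $1/3$.*

PROOF. For each input $z$, draw $18(n+1)$ independent points of $X$ from its Gibbs law. Let $G_f$ be the event that, for every $z$, more than half of these points have response $f(z)$. The events $G_f$ are disjoint. If the machine performs $f$, Hoeffding's inequality shows that $G_f$ has probability at least $1-2^ne^{-n-1}>1/2$.

Let $S$ be the sum of the vectors $\phi_z(\omega)$ over all the points drawn. Whatever $\theta$ is, the joint law is uniform on each level set of $S$. Hence $G_f$ contains more than half of some level set, and different tasks need different level sets. The stated bound counts the possible values of $S$. ∎

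To handle a positive drive, we need to know all the states of low energy, including those that are never seen in a sample of moderate size.

LEMMA 2. *Let $X$ be finite, let $\phi_1,\dots,\phi_K:X\to\{0,\dots,B\}^d$, and put*

$$g_\theta(k,\omega)=\max_{\omega'}\langle\theta,\phi_k(\omega')\rangle-\langle\theta,\phi_k(\omega)\rangle .$$

*For $\Lambda,\eta>0$, the space $\mathbb R^d$ can be divided into at most*

$$\big[(KB+1)(2dB+1)(d^2\Lambda/\eta+1)\big]^d$$

*classes such that, for $\theta,\theta'$ in the same class and all $(k,\omega)$, either $|g_\theta-g_{\theta'}|\le\eta$ or both $g_\theta$ and $g_{\theta'}$ exceed $\Lambda$.*

PROOF. Every finite set of vectors contains a basis of its span in which all its elements have coordinates in $[-1,1]$. Indeed, a basis of maximal volume has this property, by Cramer's rule. Call it a *spanner*. We classify $\theta$ in three stages.

First, let $u_k(\theta)$ be the lexicographically first maximizer of $\langle\theta,\cdot\rangle$ on $\phi_k(X)$, and record $\sum_ku_k(\theta)$. There are at most $(KB+1)^d$ possibilities. If $\theta$ and $\theta'$ give the same sum, the nonnegative numbers $\langle\theta,u_k(\theta)-u_k(\theta')\rangle$ add up to zero. So $u_k(\theta')$ is a maximizer for $\theta$, and conversely. The tie-breaking rule gives $u_k(\theta)=u_k(\theta')$, which we denote by $u_k$.

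Second, let

$$\Delta(\theta)=\{u_k-\phi_k(\omega):\ g_\theta(k,\omega)\le\Lambda\}.$$

Choose a spanner $(e_i)$ of this set, and record only its sum $\rho=\sum_ie_i$. There are at most $(2dB+1)^d$ possibilities, and $\langle\theta,\rho\rangle\le d\Lambda$. Suppose that $\theta'$ has the same two records. Then $\langle\theta',\rho\rangle\le d\Lambda$ as well, and $\langle\theta',\cdot\rangle$ is nonnegative on $\Delta(\theta)$, because the $u_k$ are maximizers for $\theta'$. Consequently

$$0\le\langle\theta',e\rangle\le\sum_i\langle\theta',e_i\rangle=\langle\theta',\rho\rangle\le d\Lambda\qquad\text{for all }e\in\Delta(\theta).\tag{4}$$

Third, fix the first two records. Let $\Delta$ be the union of the corresponding sets $\Delta(\theta)$, and fix a spanner $(f_i)$ of $\Delta$. Record the integers $\lfloor d\langle\theta,f_i\rangle/\eta\rfloor$. By (4), each takes at most $d^2\Lambda/\eta+1$ values. If all records agree, then $|\langle\theta-\theta',e\rangle|\le\eta$ on $\Delta$, which is the assertion. ∎

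We shall combine this with an elementary estimate. Let $p\propto e^{-F}$ and $p'\propto e^{-F'}$ be laws on $X$. Suppose that at each point either $|F-F'|\le\eta$, or both $F$ and $F'$ are at least $\min F+\Lambda$. Then

$$\|p-p'\|\le\frac{\sum|e^{-F}-e^{-F'}|}{\sum e^{-F}}\le e^\eta-1+|X|e^{-\Lambda}.\tag{5}$$

LEMMA 3. *Fix $K$ inputs, $0<\delta\le1/2$ and $D\in[0,\infty]$, and let $d=m(m+n+1)$. The machines of drive at most $D$ can be divided into at most*

$$\exp\Big(Cd\,\big[\log(2Kd/\delta)+\min\{m,\log(1+D)\}\big]\Big)$$

*classes such that two machines in the same class satisfy $\|\pi_z-\pi'_z\|\le\delta$ at each of these inputs.*

PROOF. Apply Lemma 2 to the representation (3), with $\eta=\delta/4$ and $\Lambda=4^m+\log(2/\delta)$. By (5), this proves the bound with $m$ in place of the minimum. It remains to prove the bound with $\log(1+D)$, for finite $D$. It is enough to obtain the distance $8\delta$.

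Replace $w_{st}$ by $(w_{st}+w_{ts})/2$ on $U$. For a given input, let $Q$ be the transition matrix of this reversible machine and $\nu$ its stationary law. Then $P(x,y)$ is proportional in $y$ to $Q(x,y)e^{A(x,y)}$, where

$$A(x,y)=\sum_{s<t}\alpha_{st}(y_sx_t-y_tx_s),\qquad\alpha_{st}=\tfrac12(w_{st}-w_{ts}).$$

Since $|A|\le a/2\le D/2$, we have

$$P(x,y)\le e^aQ(x,y),\qquad \mathrm{KL}\big(P(x,\cdot)\,\|\,Q(x,\cdot)\big)\le a^2/8.\tag{6}$$

For the second inequality, write the divergence as $\int_0^1u\operatorname{Var}_u(A)\,du$, where the variance is taken under the law proportional to $Qe^{uA}$ and is at most $a^2/4$.

Set

$$k=\lceil\log_2(1/\delta)\rceil,\qquad T=1+\lfloor(kD/\delta)^2\rfloor,\qquad\eta=\delta/T,$$

$$\Lambda_1=DT+2m+\log(1/\eta),\qquad\Lambda_2=m+\log(1/\eta),\qquad\Lambda=\Lambda_1+\Lambda_2+D.$$

Classify the symmetrized machines by Lemma 2, applied to (2). Record also the integers $\lfloor m^2\alpha_{st}/\eta\rfloor$, and whether $a^2k\tau\le\delta^2$. Both $\Lambda$ and $1/\eta$ are polynomially bounded in $m(1+D)/\delta$, so the number of classes is as required. Take two machines in one class, and note that $|A-A'|\le\eta$.

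*Case 1: both satisfy $a^2k\tau\le\delta^2$.* Run $P$ and $Q$ from $\nu$ for $k\tau$ steps. By (6), the divergence between the laws of the paths is at most $\delta^2/8$. Pinsker's inequality gives $\|\nu P^{k\tau}-\nu\|\le\delta/4$, hence $\|\pi-\nu\|\le2\delta$. The same holds for $\pi'$ and $\nu'$. By (5), $\|\nu-\nu'\|\le3\delta$, so $\|\pi-\pi'\|\le7\delta$.

*Case 2: both satisfy $a^2k\tau>\delta^2$.* Then $k\tau=(ak\tau)^2/(a^2k\tau)<T$ for both. So $\nu P^T$ is within $\delta$ of $\pi$, and $\nu P'^T$ is within $\delta$ of $\pi'$.

Let $g,g'$ be the gap functions of Lemma 2 on $\Omega^2$ for the two symmetrized machines. Call $x$ *low* if $\min_yg(x,y)\le\Lambda_1$. The other states have total $\nu$-mass at most $4^me^{-\Lambda_1}\le\eta e^{-DT}$. By (6), $\nu P^t\le e^{Dt}\nu$, so their mass under $\nu P^t$ is at most $\eta$ for $t\le T$.

For a low state $x$, apply (5) to $F=g(x,\cdot)-A(x,\cdot)$ and $F'=g'(x,\cdot)-A'(x,\cdot)$. We have $\min F\le\Lambda_1+D/2$. At each $y$, either $|F-F'|\le2\eta$, or both values exceed $\Lambda-D/2\ge\min F+\Lambda_2$. Therefore

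$$\|P(x,\cdot)-P'(x,\cdot)\|\le e^{2\eta}-1+2^me^{-\Lambda_2}\le5\eta .$$

The identity $\nu P^T-\nu P'^T=\sum_{t<T}\nu P^t(P-P')P'^{\,T-1-t}$ now gives $\|\nu P^T-\nu P'^T\|\le6\eta T=6\delta$. Hence $\|\pi-\pi'\|\le8\delta$. ∎

## 4. UNIVERSALITY

A *threshold network* updates its non-input neurons simultaneously, by rules $x_s\leftarrow\mathbf 1[\sum_tv_{st}x_t\ge v_s]$ with integer coefficients. Its *size* is the number of these neurons. It is a *circuit* if it has no cycles. It *computes $f$ in time $T$* if, for every input $z$ and from every initial state, its response is $f(z)$ at all times $t\ge T$. It *settles in time $T$* if, moreover, its whole state is then a fixed configuration depending only on $z$.

We shall use two consequences of $\pi_z=\pi_zP^t$. If the response of a machine at some time $t$ is correct with probability at least $1-\epsilon$, from every initial state, then it performs the task with error $\epsilon$. If its law at time $t$ is always within $1/8$ of a law depending only on $z$, then $\tau\le t$.

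Call a network *graded* if its neurons are divided into levels $1,\dots,\ell$, no neuron reads itself or a higher level, and the weights inside each level are symmetric. For circuits, the next lemma is the known embedding [9].

LEMMA 4. *Consider a graded network of size $M$, with coefficients bounded by $V\ge1$, and let $0<\gamma<1/2$. There is a reversible machine on the same neurons in which, from every configuration, each neuron disobeys its rule with probability at most $\gamma$. Its weights are bounded by $4V(4MV)^\ell\log(1/\gamma)$.*

PROOF. Put $\beta_j=4(4MV)^{\ell-j}\log(1/\gamma)$. Give a neuron of level $j$ the field $\beta_j(\sum_tv_{st}x_t-v_s+1/2)$, whose absolute value is at least $\beta_j/2$. Then add the reverse of each connection between different levels. This changes the field by at most $MV\beta_{j+1}=\beta_j/4$. Its sign is kept, and its absolute value remains at least $\log(1/\gamma)$. ∎

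We next show that a reversible machine can iterate any threshold network, provided that one of its inputs is tossed at random at every step.

LEMMA 5. *Let a network of size $M$, with coefficients bounded by $V\ge1$, compute $f$ in time $T\ge1$. For every $\epsilon>0$, the task $f$ is performed with error $\epsilon$ by a machine with $4M+6$ hidden neurons, in which $w_{st}=w_{ts}$ for all pairs but one. If the network settles in time $T$, this machine has $\tau\le C_\epsilon T$ and drive at most $C_\epsilon(2nMVT)^C$.*

PROOF. Assume $\epsilon\le1/8$, and let $G$ be the one-step map of the network. Introduce an extra input $\xi$ and five neurons

$$c_1\leftarrow\xi,\quad c_2\leftarrow c_1,\quad c_3\leftarrow c_2,\quad p_1\leftarrow\mathbf 1[c_3-c_2-c_1\ge1],\quad p_2\leftarrow p_1 .$$

With $J=(M+n+3)V$, replace each neuron $s$ of the network by four neurons:

$$\begin{aligned}
Y_s&\leftarrow\mathbf 1\Big[\sum\nolimits_{t\notin I}v_{st}X_t+\sum\nolimits_{t\in I}v_{st}z_t+Z_s-J(1-p_1)\ge v_s\Big],\\
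Z_s&\leftarrow\mathbf 1\big[X_s+X'_s+Y_s-J(1-p_2)\ge1\big],\\
X_s&\leftarrow\mathbf 1\Big[X'_s+Z_s+\sum\nolimits_{t\notin I}v_{ts}Y_t-J(p_1+p_2)\ge1\Big],\\
X'_s&\leftarrow\mathbf 1\big[X_s+Z_s-J(p_1+p_2)\ge1\big].
\end{aligned}$$

A nonzero term in $J$ forces the value $0$. The weights among these $4M$ neurons are symmetric, so they can form one level. For each response neuron $s$ of the network, add a response neuron computing $X_s\vee Y_s\vee Z_s$. The result is graded, with seven levels.

Let $\xi(1),\xi(2),\dots$ be independent fair bits. Call $t\ge4$ a *pulse* if $p_1(t)=1$, that is, if $(\xi(t-4),\xi(t-3),\xi(t-2))=(1,0,0)$. This pattern cannot overlap itself, so pulses are at least three steps apart. At a pulse $t\ge6$ we therefore have $Y=Z=0$. If $X=x$ at that time, the next three values of $(X,X',Y,Z)$ are

$$(0,0,G(x),0),\qquad(0,0,0,G(x)),\qquad(G(x),G(x),0,0).$$

The last one persists up to and including the next pulse. Thus each pulse applies $G$ once.

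The times $6,9,12,\dots$ are pulses independently, each with probability $1/8$. Hence, for some $t^*\le C_\epsilon T$, there are at least $T$ pulses in $[6,t^*-2]$ with probability at least $1-\epsilon/2$. On this event the response at time $t^*$ is $f(z)$. If the network settles, the whole configuration is then a fixed function of $z$ and $\xi(t^*-6),\dots,\xi(t^*)$.

Apply Lemma 4 with $\gamma=\epsilon/(2(5M+5)t^*)$. With probability at least $1-\epsilon/2$, no rule is disobeyed up to time $t^*$. Finally, turn $\xi$ into a hidden neuron with field zero, so that it does produce independent fair bits. The only asymmetric pair is $\{\xi,c_1\}$, and Lemma 4 bounds its weight. The error is at most $\epsilon$, and $\tau\le t^*$ if the network settles. ∎

LEMMA 6. *Let $n$ be large, $r\le2^{n/3}$, and let $f$ be any task.*

*(i) A circuit of size $O(\sqrt{L/n})$ computes $f$.*

*(ii) For every power of two $b\le L^{1/3}$, a network of size $O(\sqrt{L/b})$, with coefficients $O(2^b+n)$, computes $f$ and settles in time $O(b)$.*

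PROOF. Adding dummy outputs, which at most doubles $r$, we may assume that $r$ is a power of two. For (i), let $b$ be the power of two in $(n/8,n/4]$.

Put $g=\min(r,b)$, and divide the outputs into $r/g$ groups of size $g$. Let $q\ge1$ be the largest power of two not exceeding $(g/r)\sqrt{L/b}$, and let $p=2^ng/(bq)$, so that $\sqrt{L/b}\le p<2\sqrt{L/b}$. Read the input as a triple $(i,j,l)$, with $1\le i\le p$, $1\le j\le q$ and $1\le l\le b/g$. For each group, the answers at the inputs $(i,j,\cdot)$ form the binary digits of an integer $W_{ij}\in[0,2^b)$.

Use $p+q$ neurons $\rho_{i'}=\mathbf 1[i=i']$ and $\kappa_{j'}=\mathbf 1[j=j']$, shared by all groups. It suffices to recover the digits of $W=W_{ij}$ with $O(q+b)$ neurons per group. Indeed, $b$ conjunctions and $g$ disjunctions then select the answers indexed by $l$, and the total size is

$$O\big(p+(r/g)(q+b)\big)=O\big(\sqrt{L/b}+\max(r,b)\big)=O\big(\sqrt{L/b}\big).$$

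(i) This is a construction of the type in [7,8]. Here $q\ge\frac12\sqrt{2^n/(rb)}\ge2^b$. For each $i$, choose a permutation $\sigma_i$ such that $W_{i,\sigma_i(k)}$ is nondecreasing in $k$. For each $k$, two gates compare $\sum_{i'}\sigma_{i'}(k)\rho_{i'}$ with $j$ and with $j+1$. Their difference is $\mathbf 1[\sigma_i(k)=j]$, so the rank $k^*=\sigma_i^{-1}(j)$ is a linear form in these $2q$ gates. For $0\le v\le2^b$, the gate

$$\mathbf 1\Big[k^*>\sum\nolimits_{i'}\#\{j':W_{i'j'}<v\}\,\rho_{i'}\Big]$$

equals $\mathbf 1[W\ge v]$. Every digit of $W$ is a linear form in these gates.

(ii) Keep two $b$-bit integers $X,Y$, write $Y'=\lfloor Y/2\rfloor$, and iterate the map

$$(X,Y)\mapsto\begin{cases}(X,Y')&\text{if }X\le W\le X+Y',\\(X+Y'+1,\,Y')&\text{if }X+Y'<W\le X+Y,\\(0,\,2^b-1)&\text{otherwise.}\end{cases}\tag{7}$$

After one iteration, $X\le W\le X+Y$. This relation is preserved, since $2Y'+1\ge Y$. So from any start the fixed point $(W,0)$ is reached within $b+1$ iterations.

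The map needs three tests of the form $W\ge v$, where $v\ge0$ is an affine function of the digits of $X$ and $Y$. Each test is the disjunction over $j'$ of the $q$ gates

$$\mathbf 1\Big[\sum\nolimits_{i'}W_{i'j'}\rho_{i'}-2^b(1-\kappa_{j'})\ge v\Big].\tag{8}$$

In the addition, each carry is one threshold function of the lower digits. Each digit of the sum is a linear form in two digits and two carries. Thus (7) is computed by a circuit of constant depth with $O(q+b)$ gates.

Insert copy gates so that all paths from the old to the new $(X,Y)$ have the same length $\ell$, and identify the output layer with the input layer. The neurons $\rho,\kappa$ are correct from time $1$ on. For $t\ge1$, the pair $(X,Y)$ at time $t+\ell$ is therefore the image under (7) of the pair at time $t$. The network settles in time $O(b)$. ∎

THEOREM 1. *Fix an error $\epsilon\in(0,1/3]$. For $n\ge n_0(\epsilon)$, $1\le r\le2^{n/3}$ and all $D\in[0,\infty]$,*

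$$c\,\max\left\{L^{1/3},\sqrt{\frac L{n+\log(1+D)}}\right\}\le N(D)\le C\,\max\left\{L^{1/3},\sqrt{\frac L{n+\log(1+D)}}\right\}.$$

*The upper bound is attained by machines with at most one asymmetric pair of neurons. The smallest set $H$ in Property [UNI] has size of order $\sqrt{L/n}$ for reversible machines, and of order $L^{1/3}$ as soon as one asymmetric pair is allowed.*

PROOF. Let $m=N(D)+r$. There are $2^L$ tasks, so Lemma 1 and (3) give $L\le(m+O(n))^3$. Since $n+r=o(L^{1/3})$,

$$N(D)\ge(1-o(1))L^{1/3}.\tag{9}$$

In particular $m\ge n$ and $N(D)\ge m/2$. For the other lower bound we may assume $m\le2^n$. Apply Lemma 3 to all $2^n$ inputs, with $\delta=1/4$. Machines performing different tasks are at distance at least $1/3$ at some input, so they lie in different classes. Hence $L\le Cm^2(n+\log(1+D))$.

For the upper bound, Lemmas 6(i) and 4, with $\gamma$ small, give reversible machines of size $O(\sqrt{L/n})$. Lemmas 6(ii) and 5 give machines of size $O(\sqrt{L/b})$, with one asymmetric pair and drive at most $2^{C_0(n+b)}$, where $C_0$ is absolute.

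If $D<2^{4C_0n}$, use the first construction. Otherwise use the second, taking for $b$ the largest power of two not exceeding $\min\{L^{1/3},(\log_2D)/(2C_0)\}$. Then $b\ge n$, so the drive is at most $2^{2C_0b}\le D$, and the size is as stated.

For $D=0$ and $D=\infty$, the same neurons serve for every error. This gives the last assertion. ∎

## 5. THE EXACT CONSTANT

To match (9), almost every neuron must hold an essentially arbitrary threshold function of the others. The same neurons must also provide the workspace needed to read these functions.

We use three known facts. There are $2^{(1-o(1))M^2}$ threshold functions on $\{0,1\}^{M-1}$ [22]. Such a function $F$ is determined by its Chow parameters

$$\chi_j(F)=\sum_yF(y)\,y_j,\qquad 0\le j<M,$$

where $y_0=1$ [23]. Finally, $\operatorname{lcm}(1,\dots,M)\ge2^M$ for $M\ge7$ [24].

Let $c(F)=(c_k(F))$ list the binary digits of the residues $\chi_j(F)\bmod q$, for $0\le j<M$ and $1\le q\le M$. This string has length $M^2\lceil\log_2M\rceil$. Since $0\le\chi_j<2^M$, it determines $F$.

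LEMMA 7. *There is an integer $\lambda(M)=(1-o(1))M^2$ with the following property. For any $t_1,\dots,t_M\in\{0,1\}^{\lambda}$, there are threshold functions $F_1,\dots,F_M$ on $\{0,1\}^{M-1}$, and bit strings $\alpha,\beta$ of length $O(M^2\log M)$, such that for all $s$ and $i$*

$$t_s(i)=\beta_i+\sum_k\alpha_{i+k}\,c_k(F_s)\pmod2.\tag{10}$$

PROOF. Let $\Theta$ be the number of threshold functions, and put $\lambda=\lfloor\log_2(\Theta/2M)\rfloor$. Choose $\alpha,\beta$ uniformly at random. The right side of (10) is then the convolution hash of [25], and its values at different functions are uniform and pairwise independent. Indeed, if $k$ is the last position where two strings differ, the $i$th coordinate of the difference of their hashes is $\alpha_{i+k}$ plus a sum of earlier bits of $\alpha$. This difference is therefore uniform, and $\beta$ is an independent uniform shift.

By Chebyshev's inequality, a given word is missed by all the functions with probability at most $2^\lambda/\Theta\le1/(2M)$. So some choice of $\alpha,\beta$ reaches all $M$ words. ∎

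Fix $F_1,\dots,F_M$. A *controller* is a circuit that reads the input $z$, a register, and a memory $x\in\{0,1\}^M$. It returns a new register value and at most one command: *set* $x_s$ to $1$, *clear* $x_s$ to $0$, or *test* $s$. If $x_s=0$, a test replaces it by the value of $F_s$ at the other $M-1$ memory bits. If $x_s=1$, a test does nothing.

LEMMA 8. *For a controller with $g$ gates and $k$ register bits, there is a threshold network of size $M+O(g+k+\sqrt M)$ which, from any initial state and after a transient, executes the steps of the controller one after another.*

PROOF. Arrange $M$ memory neurons in a square array. For each of the three types of command, provide one strobe neuron per row and one per column. A strobe acts on its row or column with weight $3$ for set, $-3$ for clear, and $2$ for test. A command at $s$ fires the two appropriate strobes for one step.

Write $F_s=\mathbf 1[\varphi_s>0]$, with $\varphi_s$ rational and affine, and $0<|\varphi_s|<1$ on the cube. Let $u_s$ be the total signal from the strobes, and use the rule

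$$x_s\leftarrow\mathbf 1\big[\varphi_s(x)+4(2x_s-1)+u_s>0\big].$$

A neuron that is not addressed has $|u_s|\le3$ and keeps its value. The addressed neuron has $u_s=6$, $-6$ or $4$, and executes the command. Each register bit $y$ has two strobes of its own, and follows the rule $y\leftarrow\mathbf 1[y+2\,\mathrm{set}-2\,\mathrm{clear}\ge1]$.

Add gates that decode the output of the controller into the desired strobe values. Let $\ell$ exceed the depth of the resulting circuit by at least two. Add a clock with rules $e_1\leftarrow\mathbf 1[e_1=\dots=e_{\ell-1}=0]$ and $e_{j+1}\leftarrow e_j$. From any state, $e_\ell$ eventually fires exactly once every $\ell$ steps.

Let each strobe be the conjunction of its desired value with $e_\ell$. If $e_\ell$ fires at time $t$, the register and the memory are updated at time $t+2$ and stay constant through time $t+\ell+1$. The circuit has therefore finished its evaluation when $e_\ell$ fires again. ∎

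THEOREM 2. *As $n\to\infty$, uniformly for $1\le r\le2^{n/3}$, we have $N(\infty)=(1+o(1))L^{1/3}$. The same expression gives the size of the smallest set $H$ in Property [UNI] for unrestricted synchronous machines.*

PROOF. The lower bound is (9). For the upper bound, take the least $M$ with $M\lambda(M)\ge L$, so that $M=(1+o(1))L^{1/3}$. Cut the table of $f$, padded with zeros, into $M$ words, and apply Lemma 7. We describe a controller which evaluates (10), using three subroutines.

*Reading a memory bit.* The digits of $\sum_tx_t$ are computed by $O(\log M)$ gates, since each is a threshold function of $x$ and the higher digits. To read $x_s$, store this sum, clear $s$, and see whether the sum has changed. If it has, the bit was $1$; set it again.

*Reading a bit of $\alpha$ or $\beta$.* By Lemma 6(ii), a network of size $O((M^2\log M)^{1/3})$ finds such a bit from its index, in a known number of steps. The controller keeps the state of this network in its register and iterates its one-step map.

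*Computing $\chi_j(F_s)\bmod q$.* Regard the memory bits other than $x_s$ as a binary counter $y$. Clear them, and let $y$ run through all its values, incrementing it bit by bit. For each value, clear $s$, test $s$, read $x_s$ and $y_j$, and add their product to an accumulator modulo $q$.

The main program repeats the following pass forever. For each of the $r$ outputs, it computes the position $(s,i)$ of the required bit in the table, evaluates the sum (10) term by term, and writes the result into a register bit that serves as response neuron. The response bits are changed nowhere else.

Apart from the response and the auxiliary network, the register holds a bounded number of variables with $O(n)$ bits each. One program step therefore needs

$$n^{O(1)}+O\big(r+(M^2\log M)^{1/3}\big)=o(M)$$

gates and register bits.

Write the subroutines inline, and interpret any out-of-range value of a variable as a fixed legal value. Every loop within a pass advances its counter towards a fixed bound. Hence, from any register and memory contents, the program reaches the start of a pass. After one complete pass the response is $f(z)$, and it stays so.

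By Lemma 8, a network of size $M+o(M)$ thus computes $f$ in some finite time $T$. Give its neurons the fields $\beta_0(\sum_tv_{st}x_t-v_s+1/2)$. For $\beta_0$ large, this machine follows the network for $T$ steps, from any state, with probability at least $1-\epsilon$. ∎

## 6. AN EXPLICIT TASK, AND LEARNING

The cost of reversibility also appears on a simple task.

THEOREM 3. *Let $n=2k$ and $f(u,v)=\sum_{i=1}^ku_iv_i\bmod2$. For any error $\epsilon\in(0,1/3]$, the number of hidden neurons needed to perform $f$ is of order $n$ for reversible machines, and of order $\sqrt n$ for unrestricted machines. One asymmetric pair suffices for the second bound.*

PROOF. In a Gibbs representation, $\psi(0;z)-\psi(1;z)$ is a positive multiple of a sum $\sum_\omega\pm\exp\langle\theta,\phi_z(\omega)\rangle$, whose signs do not depend on $z$. In (2) and (3), each term depends on $z=(u,v)$ only through a factor $\exp\sum_se_s(\omega)h_s(z)$, which is a matrix of rank one in $(u,v)$. The integer $e_s(\omega)$ takes at most $3$ values in (2), and at most $2^m+1$ values in (3). The sum therefore has rank at most $3^m$, respectively $(2^m+1)^m$.

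By Forster's theorem [26], a real matrix with signs $(-1)^{f(u,v)}$ has rank at least $2^{k/2}$. Both lower bounds follow.

A circuit of size $O(n)$ computes the products $u_iv_i$, compares their sum with $1,\dots,k$, and takes the alternating sum of the results. Lemma 4 turns it into a reversible machine.

For the other upper bound, cut $u$ and $v$ into $O(\sqrt n)$ blocks of $O(\sqrt n)$ bits. The integer coded by a block is a linear form in the inputs. Substituting these forms for the sums in (8), we can compare any selected block with a register value using $O(\sqrt n)$ gates. A controller with no memory, and with $O(\sqrt n)$ gates and register bits, can thus read each pair of blocks by (7) and accumulate their inner products. It writes the response at the end of each pass and starts again. Lemmas 8 and 5 finish the proof. ∎

We end with the statistical question of [3]. Let the examples $(z,y)$ be drawn independently from an unknown law. The *risk* of a machine is the expectation of $1-\psi(y;z)$. Its *training error* is the average of this quantity over the sample.

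THEOREM 4. *Let $d=m(m+n+1)$ and $0<\delta\le1/2$. With probability at least $1-\delta$ over $K$ examples, the risk and the training error of every machine of drive at most $D$ differ by at most*

$$C\sqrt{\frac{d\,[\log(2Kd)+\min\{m,\log(1+D)\}]+\log(1/\delta)}{K}}.$$

*Suppose moreover that $r=1$, $3\log_2m\le n\le m$ and $m$ is large, and put*

$$K^*=m^2\min\{m,\ \log(m(1+D))\}.$$

*Then $O(K^*)$ examples make this bound smaller than any given constant, for fixed $\delta$. With fewer than $cK^*$ examples, every learning rule has expected risk at least $1/4$ for some law on which a machine of drive at most $D$ has risk at most $1/10$.*

PROOF. Consider a class of functions with values in $[0,1]$ which, on any $K$ points, has a uniform $t/8$-cover of size $\mathcal N$. Pollard's inequality [27, Theorem 29.1] states that, with probability at least $1-8\mathcal Ne^{-Kt^2/128}$, all its empirical means are within $t$ of their expectations. Lemma 3, at precision $1/(8K)$, bounds $\mathcal N$ for every $t\ge1/K$. This gives the inequality, and hence the sufficiency of $O(K^*)$ examples.

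For the lower bound, let $n'$ be the largest integer with $2^{n'}\le4cK^*$. Then $\log_2m\le n'\le n$. If $c$ is small, Theorem 1 shows that $m-1$ hidden neurons suffice to perform every task on the first $n'$ input bits, with error $1/10$ and drive at most $D$.

Let these bits be uniform and the other inputs zero, and choose the task uniformly at random. A sample of size less than $cK^*$ misses at least half of the $2^{n'}$ inputs. On a missed input every rule errs with probability $1/2$. So for some task the expected risk is at least $1/4$. ∎

REMARKS.

(1) Lemma 1 and (2) give $N(0)\ge(\sqrt2-o(1))\sqrt{L/n}$. For $r=1$, Lupanov's circuits and Lemma 4 give $N(0)\le(2+o(1))\sqrt{L/n}$. We have not determined the exact constant in the reversible case.

(2) The order $\sqrt{L/n}$ also holds for the sequential machines of [1]. They have a Gibbs representation with $B=1$, so Lemma 1 applies. Conversely, give a circuit the weights of Lemma 4. A configuration that violates a gate has Gibbs probability at most $\gamma$, since correcting that gate multiplies its probability by at least $1/\gamma$.

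(3) In the stationary state, the entropy produced per step is the expectation of $2A(x,y)$, which is at most $a$. The drive thus bounds the entropy produced during one mixing time. Our lower bounds concern the drive itself, which may be much larger than this entropy. They show that a universal machine of size $O(L^{1/3})$ needs, for some tasks, an exponentially large asymmetry or an exponentially long mixing time in terms of its size.
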